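# A Short Convergence Proof for Computing Messages that Trade Privacy Against Utility

Claude

*Autonomous unpublished manuscript*

***Abstract*—Given finite random variables $X$ and $Y$, we seek a message $M$ that is informative about $X$ and uninformative about $Y$. Johnson, Zhao and Chakraborty [1] gave an iterative algorithm for minimizing $I(M;Y)-\beta I(M;X)$. Their main theorem says that it converges to a stationary, self-consistent and globally optimal solution.**

**We give a short, self-contained proof for every $\beta\ge0$, with the algorithm run on the full message alphabet from any positive initial values. (The original statement also allows zero initial values, for which it can fail.) The proof uses neither Lagrange multipliers nor convexity of the objective, which can fail when $\beta>1$. It also bounds the error in the objective by $O(1/t)$ after $t$ iterations.**

## I. Introduction

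Someone who shares data often wants the recipient to draw one conclusion from it and not another. A wearable sensor, for example, should report exercise without disclosing illness. When the two are correlated, the sender must choose a compromise.

Chakraborty et al. [3] modeled this with a *whitelisted* variable $X$, a *blacklisted* variable $Y$, and a message $M$ generated from both. Johnson, Zhao and Chakraborty [1] studied the tradeoff by minimizing $I(M;Y)-\beta I(M;X)$ for weights $\beta\ge0$. Their main theorem [1, Thm. 3] asserts the correctness of an iterative algorithm for this problem.

Their argument draws on a characterization of stationary points, three Lagrangian calculations, a lower bound on a relaxed objective, and two convexity results. Two further results justify the choice of message alphabet. The proofs of these ingredients are omitted in [1].

**Contributions.** We prove the theorem, for finite alphabets and all $\beta\ge0$, by evaluating the relaxed objective in two ways. The resulting identity telescopes and gives global optimality directly. Stationarity and optimality for the three subproblems are then immediate, so none of the calculus or convexity results is needed. One chain-rule calculation justifies the message alphabet.

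We also prove that the iterates converge, which [1] infers from convergence of their costs. Our proof covers $\beta>1$, where the convexity claim [1, Thm. 2] is false in general.

We use all the messages allowed in [1], and we make one correction to the statement: the initial values are taken to be positive rather than nonnegative. Sect. V gives a counterexample to the uncorrected statement.

**Related work.** The closest work is [1] and its journal sequel [2]. The sequel restricts the convex formulation to $\beta\in[0,1]$ and shows that $M=X$ is optimal for $\beta\ge1$, which we reprove as Lemma 1. We know [2] only from its abstract, so our detailed comparisons are with [1].

The algorithm descends from the information bottleneck [4] and Blahut–Arimoto [5], [6] iterations. Telescoping relative entropies is Arimoto's technique [5]. Reusing the telescoping inequality at a limit point goes back to Csiszár [7] and Csiszár and Tusnády [8]. General versions appear in [9], [10] and [11, Thm. 2.6]. The last two concern convex objectives, while Hayashi [9, Thm. 2] bounds the cost using a comparison with just one optimizer.

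These techniques are not ours. We apply them to this algorithm and add two observations for $\beta>1$: the comparison with $M=X$ remains valid, and a monotone ratio forces the iterates to converge.

Lemma 2 uses the construction behind the functional representation lemma [12]. See [13] and [14, Lemma 8] for its use in privacy problems, and [15] for its canonical form.

**Organization.** Sect. II sets up the problem, and Sect. III shows that its message alphabet loses nothing. Sect. IV proves the main theorem. Sect. V discusses the hypotheses and some consequences.

## II. Preliminaries

We are given a distribution $p(x,y)$ on a finite set $\mathcal X\times\mathcal Y$, and a weight $\beta\ge0$. Symbols $x$ or $y$ of probability zero are discarded. The *cost* of a finite random variable $N$, jointly distributed with $(X,Y)$, is
$$\mathcal L(N)=I(N;Y)-\beta I(N;X).$$
The cost depends only on the law of $(N,X,Y)$, so we may identify the sender's data with $(X,Y)$.

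**Notation.** Let $\mathcal D=\{(x,y):p(x,y)>0\}$. Logarithms are natural, and $\mathrm{KL}$ denotes relative entropy. We use the same letter for a distribution and its marginals and conditionals.

**Definition 1.** *A* message *is a nonempty set $m\subseteq\mathcal D$ containing at most one pair $(x,y)$ for each $y$. The set of all messages is $\mathcal M$. A* solution *is a distribution $Q(m,x,y)$ on the triples with $(x,y)\in m$ whose $(X,Y)$-marginal is $p$. It is* positive *if every such triple has positive probability.*

**Identifications.** Under a solution, $M$ and $Y$ determine $X$, so $Q(m,x,y)=Q(m|y)p(y)$ for $(x,y)\in m$. A solution can therefore be specified, as in [1], by a conditional distribution $Q(M|Y)$ satisfying
$$\sum_{m\ni(x,y)}Q(m|y)=p(x|y)\qquad\text{for all }(x,y)\in\mathcal D.$$
On seeing $(x,y)$, the sender releases $m\ni(x,y)$ with probability $Q(m|y)/p(x|y)$.

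For each $x$, let $m_x$ be the message consisting of all pairs in $\mathcal D$ with first coordinate $x$. Let $R$ be the solution that always sends $m_X$. Up to renaming, $R$ is the choice $M=X$.

**Objective.** Write $\mathcal F(Q)$ for the cost of $M$ under $Q$; this is $\mathcal F^{M|Y}$ in [1]. Problem **P1** is to minimize $\mathcal F$ over all solutions. The minimum $\mathcal F^*$ exists by continuity and compactness.

## III. Characterizing the Optimal Cost

We first identify an optimal solution for large weights.

**Lemma 1.** *If $\beta\ge1$, then $\mathcal L(X)\le\mathcal L(N)$ for every finite $N$. In particular, $R$ is optimal.*

*Proof.* We have
$$I(X;Y)\le I(N;Y)+I(X;Y|N)\le I(N;Y)+\beta H(X|N).$$
Subtract $\beta H(X)$ from both sides. □

The next lemma shows that solving **P1** solves the unrestricted problem. It is not needed for convergence.

**Lemma 2.** *For every $\beta\ge0$ and every finite $N$, we have $\mathcal L(N)\ge\mathcal F^*$.*

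*Proof.* By Lemma 1 we may assume $\beta\le1$. Generate $(N,Y)$ with its given law. Given $N=n$, draw $X_y\sim p(\cdot|n,y)$ for each $y$ with $p(y|n)>0$, independently of one another and of $Y$. Let $M$ be the set of these pairs $(X_y,y)$, and put $X=X_Y$.

Then $(N,X,Y)$ has its original law, the law of $(M,X,Y)$ is a solution, and $I(M;Y|N)=0$. The last fact and the chain rule give
$$\mathcal L(N)\ge\mathcal L((M,N))=\mathcal L(M)+I(N;Y|M)-\beta I(N;X|M).$$
Since $X$ is a function of $(M,Y)$, we have $I(N;X|M)\le I(N;Y|M)$. Hence $\mathcal L(N)\ge\mathcal L(M)\ge\mathcal F^*$. □

## IV. Converging to the Pareto Frontier

The relaxed objective of [1] takes a solution $Q$, a distribution $r(m)$ and a conditional distribution $s(x|m)$:
$$\mathcal F^3(Q,r,s)=\mathbb E_Q\left[\log\frac{Q(M|Y)}{r(M)}-\beta\log\frac{s(X|M)}{p(X)}\right].$$
It may equal $+\infty$. When $\beta=0$, terms multiplied by $\beta$ are dropped and $\beta$th powers equal $1$. Subproblems **P2a**, **P2b** and **P2c** minimize $\mathcal F^3$ over $Q$, $r$ and $s$ respectively, with the other two arguments fixed.

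**Definition 2.** *A triple $(Q,r,s)$ is* self-consistent *if $r(m)=Q(m)$ for all $m$, and $s(x|m)=Q(x|m)$ whenever $Q(m)>0$. It is* stationary *if $\mathcal F^3$ is finite there and has no negative one-sided derivative in a feasible direction.*

Here is the algorithm of [1] in our notation. JS denotes the Jensen–Shannon divergence, which is continuous, nonnegative, and zero exactly when its arguments agree.

**Algorithm 1** (parameters $\beta\ge0$, $\epsilon>0$)

Start from a solution $P_0$. For $t=0,1,2,\dots$, perform the following steps, with $(x,y)\in m$ throughout.

1. Set $r_t(m)=P_t(m)$ and $s_t(\cdot|m)=P_t(X=\cdot\,|m)$.
2. Set $w_t(m,x)=r_t(m)\,\big(s_t(x|m)/p(x)\big)^\beta$.
3. Set $Z_t(x,y)=\frac1{p(x|y)}\sum_{m'\ni(x,y)}w_t(m',x)$.
4. Set $P_{t+1}(m|y)=w_t(m,x)/Z_t(x,y)$.
5. If $\mathrm{JS}\big(P_{t+1}(M|y),P_t(M|y)\big)<\epsilon$ for all $y$, return $(P_{t+1},r_t,s_t)$.

Throughout this section $P_0$ is positive. By steps 2–4, every $P_t$ is then a positive solution. Put
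$$\delta=\min_{m,\;(x,y)\in m}P_0(m|x,y)>0.$$
The lemmas concern the infinite sequence obtained by ignoring step 5.

We evaluate $\mathcal F^3$ in two ways. First, by its definition,
$$\mathcal F^3(Q,r,s)=\mathcal F(Q)+\underbrace{\mathbb E_Q\log\frac{Q(M)}{r(M)}}_{A}+\beta\,\underbrace{\mathbb E_Q\log\frac{Q(X|M)}{s(X|M)}}_{B}.\tag{1}$$
Here $A$ is a relative entropy and $B$ is a conditional one. Both are nonnegative, and both vanish on self-consistent triples.

Second, by steps 2 and 4,
$$\mathcal F^3(Q,r_t,s_t)=\mathbb E_Q\log\frac{Q(M|Y)}{w_t(M,X)}=\mathrm{KL}(Q\|P_{t+1})+c_t,\tag{2}$$
where $c_t=-\mathbb E_p\log Z_t(X,Y)$ does not depend on $Q$. Comparing (1) and (2) at $Q=P_{t+1}$, and then at $Q=P_t$, gives
$$\mathcal F(P_{t+1})\le c_t\le\mathcal F(P_t).\tag{3}$$

**Lemma 3.** *Let $Q$ be any optimal solution if $\beta\le1$, and let $Q=R$ if $\beta>1$. Then*
$$0\le c_t-\mathcal F^*\le\mathrm{KL}(Q\|P_t)-\mathrm{KL}(Q\|P_{t+1}).\tag{4}$$
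*Consequently $\sum_t(c_t-\mathcal F^*)\le\log(1/\delta)$, and $\mathcal F(P_t)-\mathcal F^*\le\log(1/\delta)/t$ for $t\ge1$.*

*Proof.* In both cases $\mathcal F(Q)=\mathcal F^*$, using Lemma 1 when $\beta>1$. Take $(r,s)=(r_t,s_t)$ in (1).

We have $\beta B\le B$. This is clear if $\beta\le1$. If $\beta>1$ then $B=0$, because $R$ uses only the messages $m_x$, and $R(x|m_x)=P_t(x|m_x)=1$.

By the chain rule, $A+B$ is the relative entropy between the $(M,X)$-marginals of $Q$ and $P_t$. Hence
$$A+\beta B\le A+B\le\mathrm{KL}(Q\|P_t).$$
Comparing (1) and (2) gives the upper bound in (4), and (3) gives the lower bound.

Now sum (4), using $\mathrm{KL}(Q\|P_0)\le\log(1/\delta)$. By (3), each of the first $t$ summands is at least $\mathcal F(P_t)-\mathcal F^*$. □

**Lemma 4.** *The sequence $P_t$ converges to an optimal solution $P$.*

*Proof.* By compactness it has a limit point $P$, which is optimal by Lemma 3.

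Suppose $\beta\le1$. By (4) with $Q=P$, the sequence $\mathrm{KL}(P\|P_t)$ is nonincreasing. It tends to zero along a subsequence, hence along the whole sequence. Thus $P_t\to P$.

Suppose $\beta>1$. For $x$ occurring in $m$, put $\rho_t(m,x)=w_t(m,x)/w_t(m_x,x)$. Step 4 gives
$$P_{t+1}(m,x,y)=\rho_t(m,x)\,P_{t+1}(m_x,x,y)\qquad\text{for }(x,y)\in m.$$
Summing over these $y$ shows that $P_{t+1}(m,x)\le\rho_t(m,x)P_{t+1}(m_x)$. Therefore
$$\rho_{t+1}(m,x)=\frac{P_{t+1}(m)\,P_{t+1}(x|m)^\beta}{P_{t+1}(m_x)}\le\frac{P_{t+1}(m,x)}{P_{t+1}(m_x)}\le\rho_t(m,x).$$
Thus every $\rho_t(m,x)$ converges. So does
$$P_{t+1}(m|x,y)=\frac{\rho_t(m,x)}{\sum_{m'\ni(x,y)}\rho_t(m',x)},$$
since the denominator includes the term $\rho_t(m_x,x)=1$. □

It follows that $r_t$ converges, and that $s_t(x|m)\to P(x|m)$ whenever $P(m)>0$. The remaining values of $s_t$ belong to messages that the limit never sends. They do not affect its cost, but we check that they also converge, so that the whole output has a limit.

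**Lemma 5.** *Every $Z_t(x,y)$ has a finite positive limit, and every $s_t(x|m)$ converges.*

*Proof.* Each $w_t(m,x)$ converges, with limit zero if $P(m)=0$. Hence $Z_t(x,y)$ converges. Its limit is positive because $P(m,x,y)>0$ for some $m$.

Fix $x,x'$ occurring in $m$, and put $\ell_t=\log\big(s_t(x'|m)/s_t(x|m)\big)$. Steps 2 and 4 give
$$P_{t+1}(m,x)=r_t(m)\,s_t(x|m)^\beta\,p(x)^{-\beta}\sum_{y:(x,y)\in m}\frac{p(y)}{Z_t(x,y)}.$$
So $\ell_{t+1}=\beta\ell_t+b_t$, where $b_t$ is a fixed smooth function of the vector $\log Z_t$. In particular, $b_t$ has a finite limit $b$.

- If $\beta<1$, then $\ell_t\to b/(1-\beta)$.
- If $\beta>1$, then $\ell_t=C\beta^t-\sum_{k\ge0}\beta^{-k-1}b_{t+k}$ for a constant $C$, and the sum tends to $b/(\beta-1)$.
- If $\beta=1$, then $p(x|y)Z_t(x,y)=\sum_{m'\ni(x,y)}P_t(m'|x)\le1$, and $\mathcal F^*=-H(X|Y)$ by Lemma 1. Thus $\mathbb E_p\big|\log\big(p(X|Y)Z_t(X,Y)\big)\big|=c_t-\mathcal F^*$, which is summable by Lemma 3. Hence $\sum_t|b_t-b|<\infty$, and $\ell_t-tb$ converges.

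In each case $\ell_t$ has a limit in $[-\infty,\infty]$. Since $s_t(x|m)$ is the reciprocal of the sum of $e^{\ell_t}$ over all $x'$ occurring in $m$, it converges. If $x$ does not occur in $m$, then $s_t(x|m)=0$ for all $t$. □

We can now state and prove the main theorem.

**Theorem 1** (cf. [1, Thm. 3]). *Let $\beta\ge0$, and run Algorithm 1 on the full message set $\mathcal M$ from any positive solution. It halts for every $\epsilon>0$. As $\epsilon\to0$, its output converges to a triple $(P,r,s)$ such that:*

*a) the triple is a global minimizer of $\mathcal F^3$, and hence stationary;*

*b) the triple is self-consistent, and its components are optimal for **P2a**, **P2b** and **P2c**;*

*c) $P$ is optimal for **P1**, and no message on any finite alphabet has smaller cost.*

*Proof.* By Lemmas 4 and 5, $(P_{t+1},r_t,s_t)$ converges to a self-consistent triple $(P,r,s)$ with $\mathcal F(P)=\mathcal F^*$.

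The divergences in step 5 tend to zero, so the algorithm halts. Its stopping time is nondecreasing as $\epsilon$ decreases. If that time tends to infinity, the output tends to $(P,r,s)$. Otherwise it is eventually a constant $t$, which forces $P_{t+1}=P_t$. The sequence is then constant from $t$ on, and the output equals $(P,r,s)$.

a) By (1), every triple $(Q,r',s')$ satisfies
$$\mathcal F^3(Q,r',s')\ge\mathcal F(Q)\ge\mathcal F(P)=\mathcal F^3(P,r,s).$$
Passing to the limit in steps 2–4 also gives the fixed-point equations by which [1] describes stationarity.

b) Self-consistency was noted above. A global minimizer of $\mathcal F^3$ minimizes it in each argument separately.

c) This follows from Lemmas 4 and 2. □

## V. Discussion

One instance explains both of our departures from [1]. Let $X=Y$ be a fair bit. The messages are $m_0$, $m_1$ and $e=\{(0,0),(1,1)\}$. A solution is specified by the pair
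$$(u,v)=\big(Q(e|X=0),\,Q(e|X=1)\big),$$
and its cost is $(1-\beta)I(M;X)$.

**Initial values.** Take $0<\beta<1$ and start at $(1/2,0)$. All three messages have positive probability, so every step is defined. Each message determines $X$, so $w_0(m,x)=2^\beta P_0(m,x)$ and the algorithm does not move. The cost stays at $(1-\beta)\log2>0$, whereas $(1,1)$ has cost zero. Theorem 1 therefore does not extend to arbitrary nonnegative initial values.

**Convexity.** The solutions $(1,0)$ and $(0,1)$ both have $I(M;X)=\log2$, while their midpoint has $I(M;X)=\frac12\log2$. Thus $\mathcal F$ is not convex on this instance for any $\beta>1$.

**Perfect privacy.** Let $M_\beta$ be an optimal message for a weight $\beta>0$, with values in $\mathcal M$. For any finite $N$ with $I(N;Y)=0$, Lemma 2 gives
$$0\le I(M_\beta;Y)\le\beta\big(I(M_\beta;X)-I(N;X)\big)\le\beta H(X).$$
Hence every limit point of these solutions as $\beta\downarrow0$ maximizes $I(M;X)$ subject to $I(M;Y)=0$.

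**Computational complexity.** If $P_0(\cdot|x,y)$ is uniform on the messages containing $(x,y)$, then $1/\delta\le|\mathcal M|\le(|\mathcal X|+1)^{|\mathcal Y|}$. By Lemma 3, the error in the cost after $t$ iterations is at most $|\mathcal Y|\log(|\mathcal X|+1)/t$, for every $\beta\ge0$. Each iteration still ranges over all of $\mathcal M$, which can be exponentially large.
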